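\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{\bf The computational price of censoring: a cube-root barrier for precision matrix estimation with censored and missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian graphical models are routinely fitted to data with censored and missing entries, and posterior contraction theory suggests that the rate of convergence does not suffer. We show that it does once the estimator has to be computed. For precision matrices with $s$ edges and polynomially bounded spectrum, the tempered graphical Horseshoe posterior estimates the law of the observed data at the squared Hellinger rate $(p+s)\log(np)/n$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time estimator of the precision matrix comes close. For every $\gamma>0$, its worst-case loss over models with $p^{1+\gamma}$ edges is at least $p^{-\gamma}\min\{1,p/n^{1/2}\}$ under left censoring alone, and at least $p^{-\gamma}\min\{1,p/n^{1/3}\}$ when entries are also missing completely at random. The exponent $1/3$ is exact when each record measures a bounded number of variables, since a convex program then attains it. As a consequence, the posterior cannot be sampled in polynomial time, even on data generated by the model.
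\end{abstract}

\section{Introduction}

A Gaussian graphical model describes the conditional dependence among $p$ variables through a sparse precision matrix $\Omega=\Sigma^{-1}$. With complete data it can be fitted by convex optimization \cite{FHT} or by sampling under a shrinkage prior such as the graphical Horseshoe \cite{LCB}. In biomedical and environmental studies, however, some values fall below a detection limit and others are not measured. Penalized likelihood methods for such data were developed in \cite{SB,AAV}.

Mai and Banerjee \cite{MB} extended the graphical Horseshoe to both situations. They gave Gibbs samplers and contraction results for a tempered posterior, and concluded that incomplete observation leaves the statistical difficulty of the problem essentially unchanged. They also pointed out that censoring destroys the concavity of the log-likelihood. This raises the question that decides whether such a theory can be used: can the complete-data rate be attained by an estimator that one can compute?

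The published algorithms need good conditioning or complete records. Daskalakis et al.\ \cite{DGTZ} estimate a Gaussian efficiently when a constant fraction of the records is fully visible. Wu, Dimakis and Sanghavi \cite{WDS} and Bhattacharyya et al.\ \cite{BDGW} estimate the covariance pair by pair. When every pair is visible often enough, they reach total variation error $\epsilon$ with $\wt O(\kappa^2p^2/\epsilon^2)$ records, where $\kappa$ is the condition number. Jalal et al.\ \cite{JKURP} give likelihood-based sample bounds for a conditional version of the model. The negative results closest to ours use much richer observation mechanisms. Fotakis et al.\ \cite{FKKT} prove NP-hardness of Gaussian mean estimation under specially designed non-convex coarsening. Verchand et al.\ \cite{VPHK} give statistical query evidence for a computational gap when part of the data is missing not at random.

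In this paper we show that ordinary detection limits already create a polynomial gap between statistical and computational rates. We allow the eigenvalues of $\Omega$ to range over a band of polynomial width. This costs the posterior only a logarithm, and it converges as soon as $n$ is large compared with $(p+s)\log p$. We exhibit models with a nearly linear number of edges on which no polynomial-time estimator converges at a polynomial rate until $n$ is about $p^2$. If entries are also missing completely at random, it needs about $p^3$ records, which is more than the posterior needs for a dense matrix. For large $n$, the rate $n^{-1}$ deteriorates to at best $n^{-1/2}$ and $n^{-1/3}$, respectively. We also construct a convex estimator that attains $n^{-1/3}$, up to logarithms, when each record measures a bounded number of variables. The lower bound holds in that class too, so the exponent is exact there.

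The cube root has a simple origin. Two variables with correlation close to $-1$ may be above their limits together only on a slab of width $w$. Their sum is seen only on that slab, about $nw$ times. These records reveal $\beta^2$, where $\beta$ is the correlation between the sum and the direction normal to the slab. The sign of $\beta$ moves the standardized sum by only $O(w)$, and so stays hidden until $nw^3$ is of order one. In between, any matrix that fits the data must solve quadratic equations whose roots the data do not disclose.

Trade-offs between sample size and computation are familiar in other models \cite{BR,CJ}, where lower bounds usually rest on average-case conjectures. Ours use the worst-case assumption $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, as does the bound of Zhang, Wainwright and Jordan \cite{ZWJ} for sparse regression. Like theirs, they concern ill-conditioned instances and estimators that return a parameter of the model.

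Section~\ref{sc_model} describes the model, the prior and the convex estimator. Section~\ref{sc_hard} constructs the hard instances. The theorems are stated in Section~\ref{sc_theory} and proved in Appendix~\ref{sc_proofs}. Section~\ref{sc_conclusion} discusses their scope.

\section{Gaussian graphical models with censored and missing data}
\label{sc_model}

\subsection{Model specification}

Let $Z\sim\N_p(0,\Omega^{-1})$, and let $c_j\in[-\infty,\infty)$ be known thresholds. A \emph{panel} $\cO\subseteq\{1,\dots,p\}$ of measured variables is drawn from a law $\pi$, independently of $Z$. One record is
\[
\big(\cO,\ (\max\{Z_j,c_j\})_{j\in\cO}\big).
\]
We call $j$ \emph{visible} if $j\in\cO$ and $Z_j>c_j$, and we call $(c,\pi)$ the \emph{design}. We observe $n\ge2$ independent records under a true matrix $\Omega_0=\Sigma_0^{-1}$.

Write $P_\Omega$ for the law of a record and $P^T_\Omega$ for the law of $(\max\{Z_j,c_j\})_{j\in T}$. The loss is the squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that
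\begin{equation}\label{eq_panels}
H^2(P_\Omega,P_{\Omega_0})=\sum_{\cO}\pi(\cO)\,H^2(P^{\cO}_\Omega,P^{\cO}_{\Omega_0}).
\end{equation}
Recall that $H^2\le\|P-Q\|_1\le2H$. The R\'enyi divergence $\mathcal D_\alpha$, $\alpha\in(0,1)$, which is the loss used in \cite{MB}, satisfies $\mathcal D_\alpha\ge\min\{1,\alpha/(1-\alpha)\}H^2$; see \cite{vEH}. Our lower bounds therefore hold for $\mathcal D_\alpha$ and for total variation as well.

A \emph{polynomial-time estimator} is a randomized algorithm that reads the thresholds and the records to polynomially many bits and returns a positive definite matrix $\wh\Omega$ in time polynomial in $n$ and $p$. The output need not be sparse or well conditioned.

\subsection{Prior specification}

We use the graphical Horseshoe prior of \cite{LCB,MB}. For $j<l$, let $\omega_{jl}\mid\lambda_{jl},\tau\sim\N(0,\lambda_{jl}^2\tau^2)$, where the $\lambda_{jl}$ and $\tau$ are independent standard half-Cauchy variables. To obtain a proper prior we give the diagonal entries independent half-Cauchy laws. Let $\Pi$ be the resulting law conditioned on $\Omega\succ0$. The tempered posterior $\Pi_{n,\alpha}$ has density, with respect to $\Pi$, proportional to the observed-data likelihood raised to the power $\alpha\in(0,1)$.

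\subsection{A convex estimator for panels of bounded size}
\label{sc_estimator}

Suppose that every panel has at most $k$ elements, with $k$ fixed. For each panel $\cO$ that occurs in the sample, let $\mathcal G_\cO$ be the set of symmetric matrices indexed by $\cO$ with entries in $n^{-13}\mathbb Z$ and eigenvalues in $[n^{-10}/2,2n^{10}]$. It has $n^{O(k^2)}$ elements.

Under a covariance matrix in $\mathcal G_\cO$, the density of a record is a Gaussian density of its visible entries times the conditional probability that the other measured entries are censored. We replace this probability by an upper approximation with error at most $n^{-2}$, which numerical integration in dimension at most $k$ provides in polynomial time. Let $\wt\ell_\cO$ be the resulting log-likelihood of the records with panel $\cO$. For a large constant $K_1=K_1(k)$, put
\[
\mathcal C_\cO=\Big\{S\in\mathcal G_\cO:\ \wt\ell_\cO(S)\ge\max_{\mathcal G_\cO}\wt\ell_\cO-K_1\log n\Big\}.
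\]
The estimator is $\wh\Omega_{\rm cvx}=\wh\Sigma^{-1}$, where $\wh\Sigma$ solves the convex feasibility problem
\begin{equation}\label{eq_cvx}
\tfrac12n^{-10}I\preceq\Sigma\preceq2n^{10}I,\qquad
\Sigma_{\cO\cO}\in\operatorname{conv}(\mathcal C_\cO)\ \text{ for every observed }\cO .
\end{equation}
Separation for \eqref{eq_cvx} reduces to linear programs and semidefiniteness tests. The ellipsoid method \cite{GLS} therefore finds a solution in polynomial time whenever the feasible set contains a Frobenius ball of radius $n^{-13}$. If it finds none in that time, we return the identity.

\section{Two families of hard instances}
\label{sc_hard}

Consider a hypergraph with vertices $1,\dots,m$ and with $m$ triples of vertices, labelled $m+1,\dots,2m$. A colouring $x\in\{-1,1\}^m$ is \emph{proper} if no triple is monochromatic. Deciding whether a proper colouring exists is NP-complete \cite{Lov}. Equal numbers of vertices and triples can be arranged by repeating triples or adding isolated vertices.

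Fix a proper colouring $x$ and put $\beta=1/(2\sqrt m)$. Let $\xi\sim\N_m(0,I)$, $A\sim\N(0,1/2)$ and $B'\sim\N(0,1/4)$ be independent, and set
\[
B=\beta x^\top\xi+B',\qquad U=A+B\sim\N(0,1).
\]
For $e\in\{1,\dots,2m\}$, let $X_e=\xi_e$ if $e$ is a vertex, and $X_e=(\xi_i+\xi_j+\xi_l)/\sqrt3$ if $e$ is the triple $\{i,j,l\}$. Then
\begin{equation}\label{eq_beta}
X_e\mid U\sim\N(\beta_eU,\,1-\beta_e^2),\qquad
\beta_e^2=\begin{cases}\beta^2,&e\text{ a vertex},\\ \beta^2/3,&e\text{ a triple},\end{cases}
\end{equation}
where $\beta_e=\Cov(X_e,U)$. The squares $\beta_e^2$ are the same for all proper colourings.

We also use independent standard normal variables $N_e,Q_e^+,Q_e^-,R_e$, called \emph{pads}, and we put $\varepsilon=n^{-3}$. Each construction below defines one \emph{block} of coordinates. As a last step, independent $\N(0,n^{-10})$ noise is added to every coordinate of the block.

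\subsection{Instances with censored and missing data}

A block of \emph{type I} consists of $B$ and, for each $e$, the four variables
\begin{equation}\label{eq_AV}
A_e^\pm=A+N_e/n\pm\varepsilon X_e,\qquad
V_e^\pm=\pm(A_e^\pm+B)=\pm(U+N_e/n)+\varepsilon X_e .
\end{equation}
Only the $V_e^\pm$ are censored. Their thresholds are $\pm t_e-w$, where $w=m^{-2}/\lceil n^{1/3}\rceil$ and $t_e=4we$. There are four panels, each containing the listed variables for all $e$:
\begin{equation}\label{eq_four}
\{A_e^+,A_e^-\},\qquad\{A_e^+,B,V_e^+\},\qquad\{A_e^-,B,V_e^-\},\qquad\{V_e^+,V_e^-\}.
\end{equation}
The first panel shows the joint law of the $X_e$. The next two show the linear relations in \eqref{eq_AV}. The last one shows $X_e$ only when $U$ is within about $w$ of $t_e$.

\subsection{Instances with censored data only}

A block of \emph{type II} has no missing entries. Two further independent standard normal variables $G_1,G_2$ take over the role of the panels. Put $\lambda=m^{-3}$, $w=m^{-3}/\lceil n^{1/4}\rceil$ and $t_e=e/(8m)$. With $A_e^\pm$ and $V_e^\pm$ as in \eqref{eq_AV}, the block is
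\[
\begin{array}{l|c}
\text{coordinate}&\text{threshold}\\ \hline
G_1,\ G_2&-\infty\\
\wt A_e^\pm=G_1\pm G_2+\lambda A_e^\pm&1\\
\wt B^\pm=-G_1\pm G_2+\lambda B&1\\
\wt Q_e^\pm=\pm G_2+\lambda Q_e^\pm&-1/2\\
\wt R_e=G_1+\lambda R_e&t_e-w\\
\wt V_e^\pm=-\wt R_e+\lambda(V_e^\pm+Q_e^\pm/n)&-t_e
\end{array}
\]
Here the slab becomes a small triangle. The coordinates $\wt R_e,\wt V_e^+,\wt V_e^-$ are visible together essentially when $t_e-w<\wt R_e<t_e-\lambda|U|$. In both types, the design does not depend on the hypergraph.

\section{Theoretical results}
\label{sc_theory}

\begin{assume}[Polynomial spectrum and sparsity]\label{as_class}
The matrix $\Omega_0$ belongs to
\[
\Theta(s)=\Big\{\Omega:\ n^{-10}I\preceq\Omega\preceq n^{10}I,\ \ \textstyle\sum_{j<l}\mathbf 1(\omega_{jl}\ne0)\le s\Big\}.
\]
\end{assume}

\begin{assume}[Complexity]\label{as_np}
$\mathrm{NP}\not\subseteq\mathrm{P/poly}$; that is, NP-complete problems do not have circuits of polynomial size.
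\end{assume}

Assumption~\ref{as_class} widens the fixed spectral band of \cite{MB}. We impose no condition on the curvature of the likelihood. The first theorem is the statistical benchmark, and its proof adapts the argument of \cite{MB}. The term $p$ in the rate accounts for the unknown diagonal.

\begin{theorem}[Posterior contraction]\label{th_post}
Under Assumption~\ref{as_class}, for every design and every $\alpha\in(0,1)$,
\[
\E\int\mathcal D_\alpha(P_\Omega,P_{\Omega_0})\,\Pi_{n,\alpha}(d\Omega)\le K\,\frac{1+\alpha}{1-\alpha}\,\frac{(p+s)\log(np)}{n},
\]
where $K$ is a universal constant.
\end{theorem}

The next two theorems are the main results. In both, $a\ge1$ and $\gamma\in(0,1)$ are arbitrary constants, $n=\lceil p^a\rceil$, and $\wh\Omega$ is any polynomial-time estimator.

\begin{theorem}[Computational lower bound for censored data]\label{th_cens}
Under Assumption~\ref{as_np}, for infinitely many $p$ there are a design without missing entries and a matrix $\Omega_0\in\Theta(p^{1+\gamma})$ such that, with probability at least $1/2$,
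\[
H^2(P_{\wh\Omega},P_{\Omega_0})\ge p^{-\gamma}\min\Big\{1,\frac{p}{n^{1/2}}\Big\}.
\]
\end{theorem}

\begin{theorem}[Computational lower bound for censored and missing data]\label{th_both}
Under Assumption~\ref{as_np}, each of the following holds for infinitely many $p$.
\begin{itemize}
\item[(a)] There are a design with four equally likely panels and a matrix $\Omega_0\in\Theta(p^{1+\gamma})$ such that, with probability at least $1/2$,
\[
H^2(P_{\wh\Omega},P_{\Omega_0})\ge p^{-\gamma}\min\Big\{1,\frac{p}{n^{1/3}}\Big\}.
\]
\item[(b)] There are a design whose panels have four variables each and a matrix $\Omega_0\in\Theta(p^{1+\gamma})$ such that $H^2(P_{\wh\Omega},P_{\Omega_0})\ge p^{-5}n^{-1/3}$ with probability at least $1/2$.
\end{itemize}
\end{theorem}

\begin{theorem}[The cube-root rate is attained]\label{th_upper}
Fix $k$. Suppose that $\pi$ is supported on $M$ panels of size at most $k$, and that Assumption~\ref{as_class} holds with any $s$. For all thresholds, the polynomial-time estimator of Section~\ref{sc_estimator} satisfies
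\[
\E H^2(P_{\wh\Omega_{\rm cvx}},P_{\Omega_0})\le\E\|P_{\wh\Omega_{\rm cvx}}-P_{\Omega_0}\|_1\le K\Big(\frac Mn\Big)^{1/3}\log^2n,
\]
where $K$ depends only on $k$. If no variable is censored, then $\E H^2(P_{\wh\Omega_{\rm cvx}},P_{\Omega_0})\le KM\log n/n$.
\end{theorem}

Say that an algorithm \emph{samples the posterior} if its output $\wh\Omega$ can be coupled with a draw $\Omega\sim\Pi_{n,\alpha}$ so that $\|\Omega^{-1/2}\wh\Omega\Omega^{-1/2}-I\|_F\le1/n$ with probability at least $2/3$. This probability includes the draw of the data from the model.

\begin{corollary}[No efficient sampler]\label{co_sampler}
Fix $a>1$, $\gamma\in(0,1)$ and $\alpha\in(0,1)$, and let $n=\lceil p^a\rceil$. Under Assumption~\ref{as_np}, no polynomial-time algorithm samples the posterior for all large $p$, all thresholds and all $\Omega_0\in\Theta(p^{1+\gamma})$, even when no entry is missing.
\end{corollary}

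\paragraph{Discussion of the results.}
Consider risk bounds of the form $p^{O(1)}n^{-b}$, ignoring logarithms. The posterior attains $b=1$ for every design. Since $a$ may be arbitrarily large, polynomial time forces $b\le1/2$ under censoring, and $b\le1/3$ under censoring and missingness. For panels of size at most $k$ we have $M\le(p+1)^k$. Hence, for every fixed $k\ge4$, the best polynomial-time exponent is exactly $1/3$. Without censoring, the same estimator attains $b=1$ on the same panels.

The gap is also present at moderate sample sizes. For $n=p^a$ with $1<a<2$ and small $\gamma$, the posterior converges at a polynomial rate on $\Theta(p^{1+\gamma})$, while no polynomial-time estimator converges there at any polynomial rate. With missing entries this holds for $1<a<3$.

\section{Discussion and conclusion}
\label{sc_conclusion}

Censoring changes the rate at which a Gaussian graphical model can be fitted in polynomial time, although it leaves the statistical rate intact. The obstruction does not depend on a choice of prior or optimization method. It applies to EM, to penalized likelihood and to every Markov chain run for polynomially many steps.

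Two features of the lower bounds should be kept in mind. First, the hard instances contain nearly collinear variables. They lie outside the fixed spectral band of \cite{MB}, and under good conditioning and frequent pairwise visibility the parametric exponent is attainable \cite{BDGW}. Second, the estimator must return one precision matrix. For bounded panels, fitting each panel separately estimates the observed law at rate $n^{-1}$, but the fitted pieces need not come from a joint Gaussian law.

We have not determined whether $b=1/2$ is attainable under censoring alone, or whether $b=1/3$ is attainable for panels of unbounded size. It would also be useful to know the smallest condition number at which the gap appears.

\appendix
\section{Proofs}
\label{sc_proofs}

The constant $K$ may change from line to line. It depends only on $k$ in the results on bounded panels, and is universal otherwise.

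For the hard instances we take $p=m^D$ and $n=\lceil p^a\rceil$, with $m$ large. A quantity is \emph{negligible} if it is $O(m^Kp^{-\gamma/K})$. In particular, $w$ and $m/(nw)$ are negligible. Only finitely many such bounds are used. We choose the integer $D=D(\gamma)$ so large that all of them are $O(m^{-10})$.

\subsection{Main proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{th_post}}]
Let $\delta=n^{-11}/p$, and let $\mathcal B$ be the set of symmetric matrices within $\delta$ of $\Omega_0$ in every entry. For $\Omega\in\mathcal B$ we have $\|\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}-I\|_F\le1/n$. Thus $\Omega\succ0$, and the Kullback--Leibler divergence between the complete Gaussian laws is at most $n^{-2}$. By data processing, $\mathrm{KL}(P_{\Omega_0},P_\Omega)\le n^{-2}$.

Conditioning on $\Omega\succ0$ only increases the prior mass of $\mathcal B$, so we may ignore it. The event $\delta/(2p^2)\le\tau\le\delta/p^2$ has probability at least $(np)^{-K}$. Given such a $\tau$, we have $\Pr(|\omega_{jl}|>\delta)\le\tau/\delta\le p^{-2}$. All zero entries of $\Omega_0$ are therefore matched with probability at least $1/2$. Each of the at most $s$ other off-diagonal entries is matched with probability at least $(np)^{-K}$, as one sees by restricting to $\lambda_{jl}\tau\in[n^{10},2n^{10}]$. The same bound holds for each diagonal entry. Hence $\Pi(\mathcal B)\ge\exp\{-K(p+s)\log(np)\}$. Apply Theorem~\ref{th_AR} with $\rho=\Pi(\cdot\mid\mathcal B)$.
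\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{th_cens} and~\ref{th_both}}]
Suppose that one of the three assertions fails for all large $p$. We construct circuits of polynomial size that colour hypergraphs.

\textit{Step 1: The model.}
Take $r=\lfloor p/(18m)\rfloor$ independent blocks, each built from its own hypergraph and proper colouring. Fill the remaining coordinates with independent uncensored standard normal variables, included in every panel. For Theorem~\ref{th_cens}, use type II. For Theorem~\ref{th_both}(a), use type I and draw one of the panels \eqref{eq_four} uniformly, the same for all blocks. For Theorem~\ref{th_both}(b), retain in addition only a uniformly chosen set of four variables of that panel.

A block has at most $18m\le p^\gamma$ coordinates, and its covariance has eigenvalues in $[n^{-10},Km]$. Thus $\Omega_0\in\Theta(p^{1+\gamma})$. By our supposition, $H^2:=H^2(P_{\wh\Omega},P_{\Omega_0})$ is below the asserted bound with probability greater than $1/2$.

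\textit{Step 2: An accurate estimate colours most blocks.}
Work on that event. In case (b), each set of at most four variables within one of the panels \eqref{eq_four} is measured with probability at least $p^{-4}$. By \eqref{eq_panels}, its two censored laws are at squared Hellinger distance at most $p^{-1}n^{-1/3}$. In the other two cases, the distance is at most $4p^{-\gamma}$ for every subset of a panel. So Lemma~\ref{lm_decode} applies to every block.

Call a block \emph{bad} if the colouring decoded in that lemma is not proper. Write $P_0$ and $\wh P$ for probabilities under $\Omega_0$ and $\wh\Omega$, conditionally on the relevant variables being measured. Each bad block $i$ has an event $F_i$ with
\[
q/K\le P_0(F_i)\le Kq,\qquad\wh P(F_i)\le(1-\theta)P_0(F_i),\qquad\theta=1/(Km),
\]
where $q=w$ for type I and $q=w^2/\lambda$ for type II. In case (b), one such event gives a squared Hellinger distance of at least $\theta^2q/K\ge m^{-K}n^{-1/3}$ on a pair of variables. This exceeds $p^{-1}n^{-1/3}$, so no block is bad.

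In the other cases, suppose that at least $r/4$ blocks are bad. Since $q$ is negligible, we can select some of them so that $\Lambda=\sum_iP_0(F_i)$ satisfies $\min\{\theta,rq\}/K\le\Lambda\le\theta$. Let $F$ be the union of the selected events. They are independent under $P_0$, so
\[
P_0(F)\ge\Lambda-\Lambda^2/2\ge(1-\theta/2)\Lambda,\qquad\wh P(F)\le(1-\theta)\Lambda .
\]
The second inequality is a union bound and needs no independence under $\wh P$. It follows that
\[
4H^2\ge\Big(\sqrt{P_0(F)}-\sqrt{\wh P(F)}\Big)^2\ge\theta^2\Lambda/16\ge m^{-K}\min\{1,pn^{-b}\},
\]
with $b=1/3$ for type I and $b=1/2$ for type II. For large $D$ this contradicts $H^2<p^{-\gamma}\min\{1,pn^{-b}\}$. In all cases, at least three quarters of the blocks are properly coloured.

\textit{Step 3: From most blocks to every hypergraph.}
We use a covering argument of the kind found in \cite{Adl,FS}. Let $\mathcal U$ be any nonempty set of colourable hypergraphs of size $m$, and fix a proper colouring of each. Build the $r$ blocks from independent uniform elements of $\mathcal U$. By Step 2, there is an index $i$ such that block $i$ is properly coloured with probability at least $3/8$.

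Replace the data of block $i$ by the output of the simulator of Lemma~\ref{lm_sim}, which does not use the colouring. The probability remains at least $1/4$. By averaging, we may fix the panels, the rounded data of the other blocks, and the random bits of the simulator and the estimator, so that the procedure succeeds for at least a quarter of the hypergraphs in $\mathcal U$. With these fixed, the procedure is a circuit of size polynomial in $m$ whose input is one hypergraph.

Start with all colourable hypergraphs, of which there are at most $m^{3m}$. Remove those that the circuit colours and repeat. After $O(m\log m)$ rounds none remains. Running all these circuits and checking their outputs decides colourability, contrary to Assumption~\ref{as_np}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{co_sampler}}]
We may decrease $\gamma$ so that $\gamma<\min\{(a-1)/2,1/4\}$. Then $p^{1+\gamma}\log(np)/n=o(p^{-\gamma}\min\{1,pn^{-1/2}\})$. On the coupling event, $H^2(P_{\wh\Omega},P_\Omega)\le n^{-2}$. By Theorem~\ref{th_post}, Markov's inequality and the triangle inequality, the loss of a sampler is below the bound of Theorem~\ref{th_cens} with probability at least $2/3-o(1)$, uniformly over the class. This contradicts that theorem.
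\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th_upper}}]
We may assume that $n$ is large in terms of $k$. Condition on the panels, and fix one that occurs $n_\cO\ge1$ times. Let $\ell_0$ be the exact log-likelihood of its records at $S_0=(\Sigma_0)_{\cO\cO}$. For $S\in\mathcal G_\cO$, let $H_S$ be the Hellinger distance between the censored laws under $S$ and $S_0$.

\textit{Step 1: The sets $\mathcal C_\cO$.}
The approximate density dominates the exact one, and exceeds it by a function of integral at most $2^kn^{-2}$. By Cauchy--Schwarz,
\[
\E\exp\{(\wt\ell_\cO(S)-\ell_0)/2\}\le(1-H_S^2/2+2^{k/2}/n)^{n_\cO}\le K\exp(-n_\cO H_S^2/2).
\]
A union bound shows that, with probability at least $1-n^{-2}$,
\[
\wt\ell_\cO(S)-\ell_0\le-n_\cO H_S^2+K\log n\qquad\text{for all }S\in\mathcal G_\cO .
\]
Call $S$ a neighbour if it is within $2n^{-13}$ of $S_0$ in every entry. There are at most $K$ neighbours. Each has relative Frobenius error at most $Kn^{-3}$, so the laws of the $n_\cO$ records under $S$ and $S_0$ are within $Kn^{-5/2}$ in total variation. Thus, with probability at least $1-Kn^{-2}$, all neighbours satisfy $\wt\ell_\cO(S)\ge\ell_0-1$.

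On these events, and for $K_1$ large, $\mathcal C_\cO$ contains all neighbours, and its elements satisfy $H_S^2\le K\log n/n_\cO$. Bounded numerical errors in $\wt\ell_\cO$ do not affect this. At most $n$ panels occur, so these properties hold for all of them with probability at least $1-K/n$. The feasible set of \eqref{eq_cvx} then contains the Frobenius ball of radius $n^{-13}$ around $\Sigma_0$, and a solution is found.

\textit{Step 2: The risk.}
By Lemma~\ref{lm_hull}, the $L^1$ error on panel $\cO$ is at most $K(1+n_\cO)^{-1/3}\log^2n$. This bound is trivial when $n_\cO=0$. Since $\E(1+n_\cO)^{-1}\le1/(n\pi(\cO))$ and $\sum_\cO\pi(\cO)^{2/3}\le M^{1/3}$, the first claim follows.

Without censoring, apply Lemma~\ref{lm_key} with $q=1$. If $\log n/n_\cO$ is small, every element of $\mathcal C_\cO$ has relative Frobenius error at most $K(\log n/n_\cO)^{1/2}$, and so does every convex combination. In all cases the squared Hellinger error on $\cO$ is therefore at most $K\log n/(1+n_\cO)$. Summing with \eqref{eq_panels} gives the second claim.
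\end{proof}

\subsection{Auxiliary results}

\begin{theorem}[Theorem 2.6 in \cite{AR}]\label{th_AR}
Suppose that a probability measure $\rho$ satisfies $\int\mathrm{KL}(P_{\Omega_0},P_\Omega)\rho(d\Omega)\le\epsilon_n$ and $\mathrm{KL}(\rho,\Pi)\le n\epsilon_n$. Then
$\E\int\mathcal D_\alpha(P_\Omega,P_{\Omega_0})\Pi_{n,\alpha}(d\Omega)\le\frac{1+\alpha}{1-\alpha}\epsilon_n$.
\end{theorem}

\subsubsection{Lemmas for censored data in fixed dimension}

In this subsection the dimension is $k$, no entry is missing, and the thresholds are arbitrary. The constants do not depend on the eigenvalues.

\begin{lemma}\label{lm_key}
Let $\Sigma,\Sigma'\succ0$ have censored laws at squared Hellinger distance at most $\eta$. Suppose that $\Pr_\Sigma(Z>c)\ge q>0$, where the inequality $Z>c$ is coordinatewise. There is $K_2=K_2(k)$ such that, if $d:=K_2\log(3/q)\sqrt{\eta/q^3}\le1$, then
\[
\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\le d .
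\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm_key}}]
Rescale so that $\Sigma$ has unit diagonal. Let $\phi,\phi'$ be the two Gaussian densities and $\Omega,\Omega'$ the precision matrices. Put $L=\log(3/q)$ and $\zeta=\sqrt{\eta/q}$. By hypothesis $L\zeta/q\le1/K_2$, which we may take as small as needed.

\textit{Step 1: Second differences.}
Choose $R\ge1$ with $R^2\le KL$ and $\Pr_\Sigma(Z^\top\Omega Z>R^2)\le q/4$. The set
\[
\mathcal Y=\{y:\ y^\top\Omega y\le R^2,\ \ y_j>c_j+q/(4k)\text{ for all }j\}
\]
has probability at least $q/2$. Call $u$ \emph{admissible} if $u^\top\Omega u\le(2R)^{-2}$ and $\min_ju_j\ge-q/(8k)$. Let $u,v$ be admissible and let $z\in\{0,u,v,u+v\}$. For $y\in\mathcal Y$ we have $y+z>c$ and $\phi(y+z)\ge\phi(y)/5$. With $\ell=\log(\phi'/\phi)$, this gives
\[
\int_{\mathcal Y}\phi(y)\sum_z\big(\exp\{\ell(y+z)/2\}-1\big)^2dy\le20\int_{y>c}(\sqrt{\phi'}-\sqrt\phi)^2\le20\eta .
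\]
Hence some $y$ satisfies $|\ell(y+z)|\le K\zeta$ for all four $z$. Since $\ell$ is quadratic, its second difference yields
\begin{equation}\label{eq_second}
|u^\top(\Omega'-\Omega)v|\le K\zeta .
\end{equation}

\textit{Step 2: Entries of the covariance.}
The $j$th coordinate vector divided by $2R\sqrt{\omega_{jj}}$ is admissible, because it is nonnegative. Thus $|\omega'_{jl}-\omega_{jl}|\le KL\zeta\sqrt{\omega_{jj}\omega_{ll}}$. The hypotheses pass to subvectors, so this also holds for the precision matrices of all one- and two-dimensional marginals. In dimension one it controls the variance. In dimension two it controls the correlation, which equals $-\omega_{12}/\sqrt{\omega_{11}\omega_{22}}$. Therefore
\begin{equation}\label{eq_entries}
\|\Sigma'-\Sigma\|_F\le KL\zeta .
\end{equation}

\textit{Step 3: Combining the two bounds.}
Let $v_i$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\sigma_i^2\le k$. Define
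\[
E_{ij}=\frac{v_i^\top(\Sigma'-\Sigma)v_j}{\sigma_i\sigma_j},\qquad
F_{ij}=\sigma_i\sigma_j\,v_i^\top(\Omega'-\Omega)v_j,
\]
so that $I+F=(I+E)^{-1}$. The vectors $\min\{\sigma_i,q\}v_i/(8kR)$ are admissible. By \eqref{eq_entries} and \eqref{eq_second},
\[
|E_{ij}|\le\frac{KL\zeta}{\sigma_i\sigma_j},\qquad
|F_{ij}|\le KL\zeta\max\Big\{1,\frac{\sigma_i}q\Big\}\max\Big\{1,\frac{\sigma_j}q\Big\}.
\]
Use the first bound if $\sigma_i\sigma_j\ge q$ and the second otherwise. This shows that $\min\{|E_{ij}|,|F_{ij}|\}\le KL\zeta/q$ for all $i,j$.

We finish with the trace identity behind uniqueness in covariance selection \cite{Dem}. If $\mu_i$ are the eigenvalues of $I+E$, then $J:=-\operatorname{tr}(EF)=\sum_i(\mu_i-1)^2/\mu_i$. Both $|\mu_i-1|$ and $|\mu_i^{-1}-1|$ are at most $\sqrt J+J$, and hence so are all entries of $E$ and $F$. Therefore
\[
J\le\sum_{i,j}|E_{ij}F_{ij}|\le K(L\zeta/q)(\sqrt J+J).
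\]
As $L\zeta/q$ is small, $\sqrt J\le KL\zeta/q$. So $\|E\|_F\le KL\zeta/q$, which is the claim.
\end{proof}

\begin{lemma}\label{lm_hull}
Let $0<\eta\le1$. Suppose that each of the positive definite matrices $\Sigma_1,\dots,\Sigma_r$ has a censored law within squared Hellinger distance $\eta$ of that of $\Sigma_0$. For every convex combination $\bar\Sigma=\sum_i\nu_i\Sigma_i$, the censored laws of $\bar\Sigma$ and $\Sigma_0$ are within $K\eta^{1/3}\log^{4/3}(3/\eta)$ in $L^1$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm_hull}}]
Put $L=\log(3/\eta)$ and $h=K_3\eta^{1/3}L^{4/3}$, with $K_3$ large. We may assume $h\le1$. Let $\phi_T,\bar\phi_T$ be the densities of $Z_T$ under $\Sigma_0,\bar\Sigma$, and let $q_T,\bar q_T$ be the corresponding probabilities of $Z_T>c_T$. By inclusion--exclusion, the density of a record with visible set $S$ is
\[
\sum_{T\supseteq S}(-1)^{|T\setminus S|}\int_{y_{T\setminus S}>c_{T\setminus S}}\phi_T(y_T)\,dy_{T\setminus S}.
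\]
It is therefore enough to show that $\Delta_T:=\int_{y>c_T}|\bar\phi_T-\phi_T|\le Kh$ for every nonempty $T$.

\textit{Step 1: Sets with $q_T\ge h$.}
By Lemma~\ref{lm_key}, each $(\Sigma_i)_{TT}$ has relative Frobenius error at most $d_T:=KL\sqrt{\eta/q_T^3}$ with respect to $(\Sigma_0)_{TT}$. By convexity, so does $\bar\Sigma_{TT}$. For $K_3$ large, $Ld_T$ is small. On the ellipsoid $y^\top((\Sigma_0)_{TT})^{-1}y\le KL$ we have $|\bar\phi_T/\phi_T-1|\le KLd_T$, and both laws give its complement mass at most $\eta$. Hence
\[
\Delta_T\le KLd_Tq_T+2\eta\le KL^2\sqrt{\eta/h}+2\eta\le Kh .
\]

\textit{Step 2: Sets with $q_T<h$.}
Here it suffices to prove $\bar q_T\le Kh$. Under each $\Sigma_i$, the probability of an observable event is within $\sqrt\eta$ of its value under $\Sigma_0$. Since $\Pr(Z_j>c_j)$ is monotone in the variance, $|\bar q_j-q_j|\le\sqrt\eta$. We are done if $q_j<h$ for some $j\in T$, so suppose otherwise.

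Let $a_j=c_j/\sqrt{(\Sigma_0)_{jj}}$. For a correlation matrix $R$, let $\Psi_T(R)$ be the probability that an $\N(0,R)$ vector exceeds $a_j$ for all $j\in T$. For each $\Sigma_i$ and for $\bar\Sigma$, the probability of $Z_T>c_T$ is within $k\sqrt\eta$ of $\Psi_T$ at its correlation matrix, and the same holds for pairs. By Plackett's formula \cite{Pla}, $\partial\Psi_T/\partial\rho_{jl}$ is the bivariate normal density at $(a_j,a_l)$ times a conditional probability. With $\varphi$ the standard normal density, this gives
\begin{equation}\label{eq_plackett}
0\le\frac{\partial\Psi_T}{\partial\rho_{jl}}\le\Psi'_{\{j,l\}}(\rho_{jl})\le\frac{\min\{\varphi(a_j),\varphi(a_l)\}}{\sqrt{1-\rho_{jl}^2}} .
\end{equation}
Integrate along the segment between the correlation matrices of $\Sigma_0$ and $\bar\Sigma$. It remains to show, for each pair $\{j,l\}\subseteq T$, that $|\Psi(\bar\rho)-\Psi(\rho_0)|\le Kh$. Here $\Psi=\Psi_{\{j,l\}}$, and $\rho_i,\bar\rho$ are the correlations of the pair under $\Sigma_i,\bar\Sigma$.

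Let $\sigma_{ij}$ and $\bar\sigma_j$ be the standard deviations of $Z_j$ under $\Sigma_i$ and $\bar\Sigma$. Then $\bar\rho=t\wt\rho$, where $\wt\rho$ is a convex combination of $\rho_1,\dots,\rho_r$ and
\[
t=\sum_i\nu_i\frac{\sigma_{ij}\sigma_{il}}{\bar\sigma_j\bar\sigma_l},\qquad
0\le1-t=\frac12\sum_i\nu_i\Big(\frac{\sigma_{ij}}{\bar\sigma_j}-\frac{\sigma_{il}}{\bar\sigma_l}\Big)^2\le K(d_j+d_l)^2 .
\]
Each $\Psi(\rho_i)$ is within $K\sqrt\eta$ of $\Psi(\rho_0)$. By monotonicity, so is $\Psi(\wt\rho)$. Finally, \eqref{eq_plackett} and the $1/2$-H\"older continuity of $\arcsin$ give
\[
|\Psi(\bar\rho)-\Psi(\wt\rho)|\le K\{\varphi(a_j)d_j+\varphi(a_l)d_l\}\le KL^{3/2}\sqrt{\eta/h}\le Kh .
\]
We used the Mills ratio bound $\varphi(a_j)\le K\sqrt L\,q_j$, valid for $q_j\ge h$.
\end{proof}

\subsubsection{Lemmas for the hard instances}

\begin{lemma}[Simulation]\label{lm_sim}
For each type of block there is a polynomial-time randomized algorithm with the following property. Given the hypergraph, $n$ and the sequence of panels, it produces $n$ records of the block, rounded to a prescribed polynomial number of bits. For every proper colouring, their law is within $K/m$ in total variation of the law of the rounded true records.
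\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm_sim}}]
Write the block as $Z^\circ+\sum_eX_ed_e$. Here $Z^\circ$ is obtained by setting $\varepsilon=0$, and the deterministic vector $d_e$ has four nonzero entries, each of size at most $\varepsilon$. The law of $Z^\circ$ does not depend on the colouring. Let $S$ be the visible set of $Z^\circ$. Given $\xi$, every censored coordinate of $Z^\circ$ has a bounded density. Thus $S$ is the true visible set except with probability $Km\varepsilon$.

Let $\mathcal E$ be the event that $A$, $B$, the pads and the standardized noise variables are all at most $m$ in absolute value. Since $n$ is polynomial in $m$, we have $\Pr(\mathcal E^c)\le n^{-3}$. On $\mathcal E$, all terms with a factor $\lambda$ in $Z^\circ$ are $O(m^{-2})$.

Say that $e$ is \emph{revealed directly} if $S$ contains both $A_e^\pm$ (type I) or both $\wt A_e^\pm$ (type II). Say that $e$ is \emph{revealed thinly} if $S$ contains both $V_e^\pm$ (type I) or all five of $\wt R_e,\wt Q_e^\pm,\wt V_e^\pm$ (type II).

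\textit{Step 1: An unrevealed $X_e$ is absorbed by the pads.}
Suppose that $e$ is revealed in neither way. In type I, one of the pairs $\{A_e^-,V_e^-\}$ and $\{A_e^+,V_e^+\}$ is disjoint from $S$. On the remaining coordinates, adding $X_ed_e$ has the same effect as adding $n\varepsilon X_e$, respectively $-n\varepsilon X_e$, to $N_e$.

In type II, on $\mathcal E$, the coordinates $\wt A_e^+,\wt V_e^-,\wt Q_e^-$ cannot all be visible. That would require $G_1+G_2>0.99$, $G_1<0.26$ and $G_2<0.51$. The same holds with the signs reversed. So one of the following five sets is disjoint from $S$, and the listed shift reproduces $X_ed_e$ outside that set:
\[
\begin{array}{l|l}
\text{invisible coordinates}&\text{shift}\\ \hline
\wt A_e^\mp,\ \wt V_e^\mp&N_e\text{ by }\pm n\varepsilon X_e\\
\wt A_e^\mp,\ \wt Q_e^\mp&N_e\text{ by }\pm n\varepsilon X_e,\quad Q_e^\mp\text{ by }2n\varepsilon X_e\\
\wt A_e^+,\ \wt A_e^-,\ \wt R_e&R_e\text{ by }-\varepsilon X_e
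\end{array}
\]
The pads are standard normal and independent of the other underlying variables. Each shift therefore changes the joint law of the underlying variables by at most $Kn^{-2}$ in total variation. It changes $S$ with probability at most $Kn^{-2}$.

Split the sets $S$ that do not reveal $e$ into at most five classes, according to the first applicable shift. On each class, the record with the term $X_ed_e$ equals the record without it evaluated at the shifted variables, unless the shift changes $S$. So omitting $X_ed_e$ whenever $e$ is unrevealed changes the law of the record by at most $Kn^{-2}$. Do this for $e=1,\dots,2m$ in turn. The true record is then within $Kmn^{-2}$, in total variation, of
\begin{equation}\label{eq_ideal}
\Big(S,\ \big(Z^\circ+\textstyle\sum_{e\text{ revealed}}X_ed_e\big)_S\Big).
\end{equation}

\textit{Step 2: The simulator.}
Draw $Z^\circ$. If some index is revealed directly, compute the $X_e$ from a fresh $\xi\sim\N_m(0,I)$. Otherwise draw them independently from $\N(0,1-\beta_e^2)$, using the values in \eqref{eq_beta}. Output \eqref{eq_ideal}. We compare this with the true law of \eqref{eq_ideal} on three classes of records. In each class, using the simplifications valid on $\mathcal E$ costs at most $Kmn^{-3}$.

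If nothing is revealed, the record is a function of $Z^\circ$, and the two laws agree.

If some $e$ is revealed directly, no coordinate involving $B$ is visible. In type I this is because the panel is the first one. In type II it follows from $G_1\pm G_2>0.99$. Both the event and the record are then functions of $\xi$, $A$, $G_1,G_2$, the pads and the noise. The vector $\xi$ is standard normal and independent of the rest of this list, so the two laws agree again.

If $e$ is revealed thinly, it is the only revealed index, and the visible coordinates involve $A$ and $B$ only through $U$. In type I this follows from the form of the fourth panel and from $|U-t_e|<2w$. In type II we have $|G_1-t_e|=O(m^{-2})$ and $|G_2|<0.51$. This determines $e$ and makes all the $\wt A_f^\pm$ and $\wt B^\pm$ invisible. Condition on $U$, $G_1,G_2$, the pads and the noise, which determine the event. The record is then a function of $X_e$, whose law is $\N(\beta_eU,1-\beta_e^2)$ in truth and $\N(0,1-\beta_e^2)$ in the simulation. Their squared Hellinger distance is at most $KU^2$.

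\textit{Step 3: The total error.}
In type I, a thin revelation on $\mathcal E$ requires $|U|\le10mw$. Its contribution to the squared Hellinger distance is at most $Km^3w^3\le Km^{-3}/n$. In type II, it requires $|\wt R_e-t_e|\le w$ and $|U|\le2w/\lambda$. Summing over $e$, its contribution is at most $Km(w^2/\lambda)(w/\lambda)^2\le Km^{-2}/n$.

Altogether, the squared Hellinger distance for one record is at most $Km^{-2}/n$. For $n$ records, the total variation distance is at most $K/m$. The Gaussian variables can be generated to the required precision from polynomially many random bits, with an exponentially small additional error.
\end{proof}

To decode a colouring, we use linear forms in the coordinates of a block. For type I, let $\mathsf A_e^\pm$, $\mathsf B^+=\mathsf B^-$ and $\mathsf V_e^\pm$ be the coordinates themselves. For type II, with all symbols now denoting the noisy coordinates, let
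\[
\mathsf A_e^\pm=\frac{\wt A_e^\pm-G_1\mp G_2}\lambda,\qquad
\mathsf B^\pm=\frac{\wt B^\pm+G_1\mp G_2}\lambda,\qquad
\mathsf V_e^\pm=\frac{\wt V_e^\pm+\wt R_e-(\wt Q_e^\pm\mp G_2)/n}\lambda .
\]
Under the true law these equal $A_e^\pm$, $B$ and $V_e^\pm$, up to errors of variance at most $Km^6n^{-10}$. Put
\[
\mathsf X_e=(\mathsf A_e^+-\mathsf A_e^-)/(2\varepsilon),\qquad
\mathsf W_e=(\mathsf V_e^++\mathsf V_e^-)/(2\varepsilon).
\]
A \emph{checked set} is the set of coordinates that enter one of the lists
\[
(\mathsf A_e^+,\mathsf A_e^-,\mathsf A_f^+,\mathsf A_f^-),\qquad
(\mathsf B^+,\mathsf B^-),\qquad
(\mathsf A_e^+,\mathsf B^+,\mathsf V_e^+),\qquad
(\mathsf A_e^-,\mathsf B^-,\mathsf V_e^-),
\]
or, for type II, the list $(\mathsf A_e^+,\mathsf A_e^-,\wt R_e,\wt Q_e^+,\wt Q_e^-)$. In type I, a checked set has at most four elements and lies in a panel. In type II it has at most seven elements.

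\begin{lemma}[Decoding]\label{lm_decode}
Let $P_0$ be the true Gaussian law of a block, and let $\wh P$ be any nondegenerate centred Gaussian law on its coordinates. Suppose that their censored laws on every checked set are within squared Hellinger distance $4p^{-\gamma}$. Put $\wh\beta_e=\Cov_{\wh P}(\mathsf X_e,\mathsf V_1^+)$. Let $q=w$ for type I and $q=w^2/\lambda$ for type II. Then either $(\operatorname{sign}\wh\beta_i)_{i\le m}$ is a proper colouring, or there is an event $F$ with
\[
q/K\le P_0(F)\le Kq,\qquad\wh P(F)\le\{1-1/(Km)\}P_0(F).
\]
The event $F$ is determined by the censored values of one pair $V_e^\pm$ in type I, and by the censored block in type II.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm_decode}}]
Write $\approx$ for equality up to a negligible error. For random variables, the error is measured in $L^2(\wh P)$.

\textit{Step 1: The checked sets are accurately fitted.}
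Under $P_0$, every checked set is entirely above its thresholds with probability at least $m^{-3}/K$. This is immediate for type I. For type II, on the event $\mathcal E$ of the previous proof and with all $|X_e|\le m$, the following conditions suffice:
\begin{itemize}
\item $G_1>2$ and $|G_2|<0.4$, for the first and fifth lists;
\item $G_1<-2$ and $|G_2|<0.4$, for the second list;
\item $\pm G_2>2$, $\pm U>2$ and $t_e<\wt R_e<t_e+\lambda$, for the third and fourth lists.
\end{itemize}
By Lemma~\ref{lm_key}, the variances under $\wh P$ and $P_0$ of any linear form on a checked set agree up to a negligible \emph{relative} error.

In particular, the $\mathsf X_e$ have approximately their true covariances. Thus $\Var_{\wh P}\mathsf X_e\approx1$, and $\mathsf X_e\approx(\mathsf X_i+\mathsf X_j+\mathsf X_l)/\sqrt3$ for each triple $e=\{i,j,l\}$. The forms $\mathsf V_e^\pm\mp(\mathsf A_e^\pm+\mathsf B^\pm)$ and $\mathsf B^+-\mathsf B^-$ have $\wh P$-variance at most $Km^6n^{-10}$, which is negligible compared with $\varepsilon^2$. Also $\mathsf A_e^+\approx\mathsf A_1^+$. Hence
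\[
\mathsf W_e\approx\mathsf X_e,\qquad
\mathsf V_e^+\approx-\mathsf V_e^-\approx\mathsf V_1^+,\qquad
\Var_{\wh P}\mathsf V_1^+\approx1 .
\]
It follows that $\Cov_{\wh P}(\mathsf W_e,\mathsf V_e^+)\approx\wh\beta_e$, and that
\begin{equation}\label{eq_linear}
\wh\beta_e\approx(\wh\beta_i+\wh\beta_j+\wh\beta_l)/\sqrt3\qquad\text{for each triple }e=\{i,j,l\}.
\end{equation}

In type II, put $\mathsf Y_e=(\wt R_e,\wt Q_e^+,\wt Q_e^-)$. By the fifth list, $\mathsf Y_e$ has approximately its true covariance, whose eigenvalues are at least $\lambda^2$. By the same list, its covariance with $\mathsf W_e$ is negligible. By the third and fourth lists and $\mathsf V_e^+\approx-\mathsf V_e^-$, its covariance with $\mathsf V_e^+$ is negligible too.

\textit{Step 2: The thin events.}
Let $E_e$ be the event that both $V_e^\pm$ (type I), or all of $\wt R_e,\wt Q_e^\pm,\wt V_e^\pm$ (type II), exceed their thresholds. On $E_e$ the form $\mathsf W_e$ is observed. Under both laws, $\mathsf V_e^++\mathsf V_e^-$ and, in type II, $(\wt Q_e^\pm\mp G_2)/n$ have standard deviation $O(1/n)$. They are therefore $O(m/n)$, outside an event of probability $K\exp(-m^2/2)$, which is negligible compared with $q$. Outside that event, $E_e$ lies between the two events obtained by taking $u=\pm Km/n$ in
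\begin{align*}
&\{|\mathsf V_e^+-t_e|<w+u\}&&\text{(type I)},\\
&\{t_e-w<\wt R_e<t_e-\lambda|\mathsf V_e^+|+u,\ \ \wt Q_e^+>-\tfrac12,\ \ \wt Q_e^->-\tfrac12\}&&\text{(type II)}.
\end{align*}
Up to negligible relative errors, the interval has length $2w$ and the triangle has area $w^2/\lambda$. Both have negligible diameter, and $\mathsf V_e^+$ is negligible on them. By Step 1, the densities of $\mathsf V_e^+$, or of $(\mathsf V_e^+,\wt R_e)$, under the two laws are of order one there and agree up to a negligible error. In type II the same is true of the conditional probabilities that both $\wt Q_e^\pm$ exceed $-1/2$. Consequently
\[
q/K\le P_0(E_e)\le Kq,\qquad\wh P(E_e)/P_0(E_e)\approx1 .
\]

Now condition on $\mathsf V_e^+$ and, in type II, on $\mathsf Y_e$. We may restrict to $|\mathsf Y_e|\le Km$. On the displayed events, $\mathsf W_e$ is then normal with negligible mean. Its variance is approximately $1-\wh\beta_e^2$ under $\wh P$ and $1-\beta_e^2$ under $P_0$. Let $g(v)=\Pr(|\N(0,v)|\le1)$, with $g(v)=1$ for $v\le0$. The probability that a normal variable lies in $[-1,1]$ is Lipschitz in its mean and variance, as long as the mean is in $[-1/2,1/2]$. Therefore
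\begin{equation}\label{eq_g}
\wh P(|\mathsf W_e|\le1\mid E_e)\approx g(1-\wh\beta_e^2),\qquad
P_0(|\mathsf W_e|\le1\mid E_e)\approx g(1-\beta_e^2).
\end{equation}

\textit{Step 3: The alternative.}
Suppose that $|\wh\beta_e^2-\beta_e^2|>\beta^2/10=1/(40m)$ for some $e$. The function $g$ is nonincreasing, and its derivative is bounded away from zero near $v=1$. So the two probabilities in \eqref{eq_g} differ by at least $1/(Km)$. The second is bounded away from $0$ and $1$. Hence one of $E_e\cap\{|\mathsf W_e|\le1\}$ and $E_e\cap\{|\mathsf W_e|>1\}$ is the required event $F$.

Otherwise, \eqref{eq_beta} gives $|\wh\beta_i|\ge0.9\beta$ for every vertex and $|\wh\beta_e|\le0.7\beta$ for every triple. If the signs were equal on a triple $e$, then \eqref{eq_linear} would give $|\wh\beta_e|\ge1.5\beta$. The signs therefore form a proper colouring.
\end{proof}

\end{document}
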